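# On Global Optimality of Threshold Search in Cross-layer Adaptive $m$-QAM and $L^\natural$-convex Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buffered adaptive modulation link is often tuned by perturbing its queue thresholds and simulating the result. The cost is not convex in the thresholds, and the usual guarantees for such a search are local. We prove that, for every Markov channel and every discount factor, each local minimum with respect to simultaneous perturbations is global. If the search is confined to policies with a bounded marginal effect, it suffices to perturb one threshold at a time. The optimality gap is then bounded by the best local gain times a factor that depends on neither the buffer size nor the number of channel states. This yields a model-free search that converges geometrically from any initial policy, in a number of rounds independent of the number of channel states. We then consider $L^\natural$-convex Markov decision processes (MDPs) with any number of queues, and prove that a monotonic policy is optimal as soon as it cannot be improved on its switching surface. Three limits are established. Single-threshold search fails without the bounded marginal effect, the problem is NP-hard for second-order Markov channels, and single-state changes confined to monotonic policies can fail for two queues.

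**Index Terms.** Adaptive modulation, global convergence, $L^\natural$-convexity, Markov decision process, policy search, threshold policy.

## I. Introduction

Consider a transmitter that stores randomly arriving packets in a finite buffer and sends them over a fading channel. In each epoch a scheduler chooses a constellation size, which determines both the power spent and the number of packets removed. Its aim is to minimize a discounted sum of power and overflow costs.

Ding, Sadeghi and Kennedy [1] proved that the optimal rate is nondecreasing in the queue length. They also proved a *bounded marginal effect*: one more packet raises the rate by at most one. They then replaced dynamic programming (DP) by the minimization of a cost $J$ over a vector of queue thresholds, and applied discrete simultaneous perturbation stochastic approximation (DSPSA) to it. Related searches appear in [2]–[4]. Such methods need no transition probabilities and store only the thresholds.

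However, the existence of an optimal threshold policy does not imply that a search over thresholds finds it. The convergence statement in [1] concerns a local minimizer, and the rate is left open. Discrete convexity of $J$ is asserted for on-off transmission in [3]. That route is closed in the present model, where $J$ need not be submodular even with two actions (Appendix B).

Global results are available for other policy classes. Bhandari and Russo [5] exclude suboptimal stationary points for classes that are closed under policy improvement. Threshold policies are not closed in this sense (Remark III.6). Over a finite horizon, closure can be avoided by working backward from the last epoch. This gives global guarantees for base-stock policies [5], [6], including under Markov-modulated demand [7]. A stationary policy has no last epoch, and each threshold affects the future against which all the others are judged. Wrong thresholds might therefore justify one another.

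This paper determines when that can happen. We show that local optimality forces the value function of the *current* policy to be convex. We measure the failure of convexity and prove that, at a local minimum, the policy evaluation equation contracts this quantity. The lattice inequalities used for several queues are those of Topkis [8], Murota [9] and Zipkin [10]. They are normally applied to the optimal value function, where every action has been compared. We show that comparisons on the switching surface are enough.

### A. Main Results

Let $L$ be the buffer size, $A$ the largest rate and $\beta$ the discount factor.

- Every local minimizer of the threshold problem of [1], with respect to simultaneous perturbations, is globally optimal. Under the bounded marginal effect, the optimality gap is at most $A/(1-\beta)^2$ times the largest gain from moving one threshold by one step (Theorems III.4 and III.5).
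- A simulation-based search reaches accuracy $\epsilon$ in $O(AL(1-\beta)^{-2}\log(1/\epsilon))$ rounds, whatever the number of channel states. The gap of a given policy can be bounded with a simulation effort that is also independent of $L$ (Section IV).
- In $L^\natural$-convex MDPs of any dimension, the gap of a monotonic policy is controlled by the gains on its switching surface. Policy improvement restricted to a band around that surface reaches the optimum from any policy (Theorems V.5 and V.8).
- Counterexamples show why the hypotheses are needed. One of them shows that DSPSA itself can fail to converge to the optimum (Propositions III.7 and V.7).

### B. Paper Organization

Section II gives the model. Section III relates local and global optimality. Section IV presents the algorithm and its convergence rate. Section V treats several queues. The counterexamples are verified in the appendices.

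## II. System and MDP Formulation

### A. Assumptions

**Assumption II.1.** The channel state $h$ lies in a finite set $\mathcal H$ and is observed. The number $f$ of arrivals in an epoch has finite mean. Given the past, the joint law of $f$ and the next channel state $h'$ depends only on $h$. We write $P$ for the channel transition matrix.

**Assumption II.2.** Rate $a\in\{0,\dots,A\}$, where $A\le L$, requires power $c_{tr}(h,a)$, with $c_{tr}(h,0)=0$. The increments
$$\delta(h,a)=c_{tr}(h,a)-c_{tr}(h,a-1)$$
are finite, positive and strictly increasing in $a$.

The $m$-QAM cost of [1] is proportional to $2^a-1$ and has this form. No ordering or mixing property of the channel is assumed, so $h$ may list the states of many subchannels.

### B. Markov Decision Process Modelling

In state $(b,h)$ with $b\in\{0,\dots,L\}$, action $a$ leaves $y=[b-a]^+$ packets. The next queue state is $\min\{y+f,L\}$, and each lost packet costs $w>0$. Fix $\beta\in(0,1)$. The discounted cost of a stationary policy $\theta$ satisfies $V_\theta(b,h)=Q_\theta(b,h,\theta(b,h))$, where
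$$
\begin{aligned}
Q_\theta(b,h,a)&=c_{tr}(h,a)+W_\theta([b-a]^+,h),\\
W_\theta(y,h)&=\mathbb E\big[w[y+f-L]^++\beta V_\theta(\min\{y+f,L\},h')\,\big|\,h\big].
\end{aligned}\tag{1}
$$
Let $V^*$ be the optimal cost. We call $V_\theta(b,h)-Q_\theta(b,h,a)$ the *gain* of action $a$ at $(b,h)$.

If $\Gamma(b,h)$ is the gain of the action chosen by another policy $\theta'$, the standard policy comparison identity [11] reads
$$
V_\theta(b,h)-V_{\theta'}(b,h)=\mathbb E_{\theta'}\Big[\sum_{t\ge0}\beta^t\,\Gamma(b_t,h_t)\,\Big|\,b_0=b,\ h_0=h\Big].\tag{2}
$$
It follows by subtracting the two evaluation equations and iterating. In particular, $\Gamma\ge0$ implies $V_\theta-V_{\theta'}\ge\Gamma$.

### C. Objective

Thresholds $\phi_{hi}\in\{0,\dots,L+1\}$ define the policy $\theta_\phi(b,h)=\#\{i:\phi_{hi}\le b\}$. The problem posed in [1] is
$$
\min_\phi\ J(\phi)=\sum_{b,h}V_{\theta_\phi}(b,h)
\quad\text{s.t.}\quad \phi_{h1}\le\dots\le\phi_{hA}\ \text{ for all }h.\tag{3}
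$$
By (2), a change of action at one state lowers $J$ if its gain is positive, and raises $J$ if its gain is negative.

## III. Local and Global Optimality

**Definition III.1.** Let $\Theta_1$ be the set of policies with a bounded marginal effect:
$$\theta(0,h)=0,\qquad \theta(b,h)-\theta(b-1,h)\in\{0,1\}.$$
A *unit move* changes one threshold by one and stays in $\Theta_1$. It changes the action at exactly one state. Let $v_\theta(h)$ be the largest gain of a unit move in channel state $h$, or zero if no such gain is positive.

### A. Marginal Costs of a Threshold Policy

Fix $\theta\in\Theta_1$. We omit the subscript $\theta$, and omit $h$ when it is fixed. Put $y(b)=b-\theta(b)$. Call $b\ge1$ a *rise* if $\theta(b)=\theta(b-1)+1$, and a *flat* otherwise. Thus $y$ is unchanged at a rise and increases by one at a flat.

For $1\le b,y\le L$, define
$$D(b,h)=V(b,h)-V(b-1,h),\qquad G(y,h)=W(y,h)-W(y-1,h).$$
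Equation (1) gives
$$
D(b)=\begin{cases}\delta(\theta(b)),&b\text{ a rise},\\ G(y(b)),&b\text{ a flat},\end{cases}\tag{4}
$$
$$
G(y,h)=\mathbb E\big[w\,\mathbf 1\{y+f>L\}+\beta D(y+f,h')\,\mathbf 1\{y+f\le L\}\,\big|\,h\big].\tag{5}
$$
We set $G(L+1,h)=w$, which agrees with (5).

There are at most $2A$ unit moves for each $h$, and they are of two kinds.

- At the last state $b$ of a maximal run of rises, the rate can be lowered. The gain is $\delta(\theta(b))-G(y(b)+1)$.
- At the last state $b$ of a maximal run of flats, the rate can be raised if $\theta(b)<A$. The gain is $G(y(b))-\delta(\theta(b)+1)$.

We measure the failure of convexity by the largest inversion of $G$:
$$I(h)=\max_{1\le y\le y'\le L+1}\{G(y,h)-G(y',h)\}\ge0.$$
Put $u(h)=I(h)+v(h)$.

**Lemma III.2.** For every $b$ and $h$:

1. If $\theta(b)\ge1$ and $y(b)<y'\le L+1$, then $\delta(\theta(b))\le G(y')+u$.
2. If $\theta(b)<A$ and $1\le y'\le y(b)$, then $G(y')\le\delta(\theta(b)+1)+u$.

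*Proof.* For part 1, take the last rise at or before $b$, and let $b_1$ be the end of its run. Then $\theta(b_1)\ge\theta(b)$ and $y(b_1)\le y(b)$. The unit move at $b_1$ gives
$$\delta(\theta(b))\le\delta(\theta(b_1))\le G(y(b_1)+1)+v\le G(y')+I+v.$$
For part 2, take the last flat at or before $b$, and let $b_1$ be the end of its run. Then $y(b_1)\ge y(b)$ and $\theta(b_1)\le\theta(b)<A$. Hence
$$G(y')\le G(y(b_1))+I\le\delta(\theta(b_1)+1)+v+I\le\delta(\theta(b)+1)+u.\qquad\blacksquare$$

**Proposition III.3.** We have $I\le\beta P(I+v)$. Consequently, $u\le\sum_{t\ge0}\beta^tP^tv$.

*Proof.* Regard $L+1$ as a flat with $y(L+1)=L+1$, so that $D(L+1)=w$. We claim that
$$D(b,h)-D(b',h)\le u(h),\qquad 1\le b<b'\le L+1.\tag{6}$$
By (4) there are four cases.

- If both states are rises, the difference is negative because $\delta$ increases.
- If both are flats, it is at most $I$ because $y(b)<y(b')$.
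- If $b$ is a rise and $b'$ a flat, apply part 1 of Lemma III.2 with $y'=y(b')$.
- If $b$ is a flat and $b'$ a rise, apply part 2 with $y'=y(b)$, and use $\theta(b')\ge\theta(b)+1$.

Now take $y\le y'$ and subtract the two instances of (5), using the same $(f,h')$. If $y'+f\le L$, the difference inside the expectation is at most $\beta u(h')$ by (6). If $y+f\le L<y'+f$, it equals
$$\beta D(y+f,h')-w\le\beta\big(D(y+f,h')-w\big)\le\beta u(h').$$
If $y+f>L$, it is zero. Thus $I\le\beta Pu$. Iterating $u\le v+\beta Pu$ gives the second statement. ∎

Each of the four cases uses at most *one* inversion. This is why the argument works for every $\beta<1$.

### B. Global Optimality of Local Minimizers

**Theorem III.4.** For every $\theta\in\Theta_1$ and every $h$,
$$
v_\theta(h)\ \le\ \max_b\,\{V_\theta(b,h)-V^*(b,h)\}\ \le\ A\sum_{t\ge0}(t+1)\beta^t\,(P^tv_\theta)(h).\tag{7}
$$
In particular, $\|V_\theta-V^*\|_\infty\le A(1-\beta)^{-2}\max_hv_\theta(h)$, and $\theta$ is optimal among all policies if and only if no unit move lowers $J$.

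*Proof.* The left inequality follows from (2), applied to the best unit move.

For the right inequality, we bound the gain of an arbitrary action $a'$ at $(b,h)$. An action above $b$ is worse than $b$, so assume $a'\le b$. Put $a=\theta(b,h)$. The gain is
$$\sum_{j=a+1}^{a'}\big[G(b-j+1)-\delta(j)\big]\quad\text{if }a'>a,\qquad
\sum_{j=a'+1}^{a}\big[\delta(j)-G(b-j+1)\big]\quad\text{if }a'<a.$$
By Lemma III.2 and the monotonicity of $\delta$, each term is at most $u(h)$. Every gain in channel state $h$ is therefore at most $Au(h)$.

Apply (2) with $\theta'$ optimal. The law of the channel does not depend on the policy, so
$$V_\theta(b,h)-V^*(b,h)\le A\sum_{t\ge0}\beta^t(P^tu)(h).$$
Substituting Proposition III.3 proves (7). ∎

Problem (3) does not impose the bounded marginal effect. Simultaneous perturbations enforce it automatically. Let $\mathbf 1_S$ denote the indicator vector of a set $S$ of thresholds.

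**Theorem III.5.** Let $\phi$ be feasible for (3), and suppose that $J(\phi)\le J(\phi\pm\mathbf 1_S)$ whenever the perturbed vector is feasible. Then $\theta_\phi$ is optimal among all policies. It suffices to test sets $S$ of equal thresholds that belong to one channel state.

*Proof.* Write $\theta=\theta_\phi$. Any change at one state that keeps $\theta$ nondecreasing is a perturbation of the stated kind, so its gain is nonpositive. In particular $\theta(0,h)=0$, because transmitting from an empty queue only wastes power.

Suppose that $\theta(b,h)=a$ and $\theta(b+1,h)=a+k$ with $k\ge2$. Consider separately the change to $a+k-1$ at $b$ and the change to $a+1$ at $b+1$. Each preserves monotonicity. When their gains are added, the terms in $W$ cancel and leave
$$\delta(h,a+k)-\delta(h,a+1)>0.$$
This is a contradiction. Hence $\theta\in\Theta_1$ and $v_\theta=0$, and Theorem III.4 applies. ∎

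**Remark III.6.** The class $\Theta_1$ is not closed under policy improvement. Take $A=1$, $L=2$, no arrivals, and two i.i.d. equiprobable channel states with powers $\delta_1,\delta_2$. Let $\theta$ send in state 1 whenever the queue is nonempty, and never in state 2. Equations (4) and (5) give $G(y)=r^y\delta_1$ for $y=1,2$, where $r=\beta/(2-\beta)$. If $r^2\delta_1<\delta_2<r\delta_1$, the greedy policy in state 2 sends at $b=1$ but not at $b=2$.

### C. Examples

**Proposition III.7.**

1. In (3), a strict local minimizer with respect to changing one threshold by one can cost arbitrarily many times the optimum. This occurs with the $m$-QAM cost and a single channel state.
2. There is a system with two channel states in which, with probability one, the rounded DSPSA iterates do not converge to the minimizer of (3).
3. If the channel is a stationary Markov chain of order two and the thresholds depend on its current state, minimizing the expected discounted cost is NP-hard, even for $L=A=1$.

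The proofs are in Appendices A–C. The failure in part 2 comes from the DSPSA gradient, which averages differences over a whole unit cube. The algorithm below measures gains at the current policy.

## IV. Simultaneous Threshold Search

### A. Estimating a Gain

Under a policy in $\Theta_1$, two queues that differ by one packet keep that difference until they merge. As in perturbation analysis [12], we can estimate $G(y,h)$ by following the extra packet along a single path.

1. Draw $(f,h')$ given $h$, and put $b=y+f$. If $b>L$, return $w$.
2. With probability $1-\beta$, return $0$.
3. If $b$ is a rise in state $h'$, return $\delta(h',\theta(b,h'))$. Otherwise, repeat from $(b-\theta(b,h'),h')$.

By (4) and (5), the output has mean $G(y,h)$. It lies in $[0,\kappa]$, where $\kappa=\max\{w,\max_{h,a}\delta(h,a)\}$. A run lasts at most $1/(1-\beta)$ epochs on average.

**Algorithm 1.** Choose any $\theta_0\in\Theta_1$ and a tolerance $\eta\ge0$. In round $n=0,1,\dots$:

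1. Estimate the gain of every unit move of $\theta_n$.
2. For each $h$, select the move with the largest estimate, provided that this estimate exceeds $\eta$.
3. Apply all selected moves to obtain $\theta_{n+1}$.

The constraints that define $\Theta_1$ do not couple different channel states, so $\theta_{n+1}\in\Theta_1$.

### B. Complexity and Convergence

**Theorem IV.1.** Let $N_0=\lceil2AL/(1-\beta)^2\rceil$, and suppose that every estimate is within $\eta$ of the true gain. Then $V_{\theta_n}$ is nonincreasing in $n$ at every state, and for all $j\ge0$,
$$
\|V_{\theta_{jN_0}}-V^*\|_\infty\le2^{-j}\|V_{\theta_0}-V^*\|_\infty+\frac{4A\eta}{(1-\beta)^2}.\tag{8}
$$
If $\eta=0$, an optimal policy is reached after finitely many rounds.

*Proof.* Put $e_n=V_{\theta_n}-V^*$ and $v_n=v_{\theta_n}$. A move selected in state $h$ has a true gain that is positive and at least $v_n(h)-2\eta$. If none is selected, then $v_n(h)\le2\eta$. By (2), $e_{n+1}\le e_n$ and
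$$\sum_{b=1}^L\big(e_n(b,h)-e_{n+1}(b,h)\big)\ge v_n(h)-2\eta.$$
Summing over $N$ rounds gives, for each $h$ separately,
$$\sum_{n<N}v_n(h)\le L\|e_0\|_\infty+2\eta N.$$

The right side of (7) is linear in $v_n$, with nonnegative coefficients that do not depend on the policy. We may therefore sum it over the rounds to obtain
$$Ne_N(b,h)\le\sum_{n<N}e_n(b,h)\le\frac{A}{(1-\beta)^2}\big(L\|e_0\|_\infty+2\eta N\big).$$
For $N=N_0$ this gives $\|e_{N_0}\|_\infty\le\frac12\|e_0\|_\infty+2A\eta/(1-\beta)^2$. Iteration proves (8).

If $\eta=0$, each round strictly lowers $J$ unless $v_n=0$, in which case $\theta_n$ is optimal. There are finitely many policies. ∎

A factor of order $AL$ is necessary for any method that makes one unit move per channel state and round. If $f=L$ always and $w>\max\delta$, the unique optimal rate is $\min\{b,A\}$. Reaching it from the silent policy takes $\sum_{i=1}^A(L+1-i)\ge AL/2$ rounds.

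**Corollary IV.2.** Let $0<\epsilon\le A\kappa/(1-\beta)$ and $0<\rho<1$. Set
$$\eta=\frac{\epsilon(1-\beta)^2}{8A},\qquad
T=N_0\Big\lceil\log_2\frac{2A\kappa}{(1-\beta)\epsilon}\Big\rceil,\qquad
M=\Big\lceil\frac{\kappa^2}{2\eta^2}\ln\frac{4A|\mathcal H|T}{\rho}\Big\rceil.$$
If each estimate averages $M$ fresh runs, then $\|V_{\theta_T}-V^*\|_\infty\le\epsilon$ with probability at least $1-\rho$. The expected number of simulated epochs is at most $2A|\mathcal H|TM/(1-\beta)$.

*Proof.* Since $G$ and $\delta$ lie in $[0,\kappa]$, every gain is at most $A\kappa$. Thus $\|e_0\|_\infty\le A\kappa/(1-\beta)$ by (2). Hoeffding's inequality and a union bound show that all of the at most $2A|\mathcal H|T$ estimates are accurate with probability at least $1-\rho$. Apply (8). ∎

Up to logarithms, the simulation effort is linear in $|\mathcal H|$ and in $L$. The algorithm stores $O(A|\mathcal H|)$ numbers. The guarantee holds from every initial policy, so it applies again after a change in the system parameters.

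**Corollary IV.3.** Let $\pi$ be a stationary law of the channel, let $\theta\in\Theta_1$, and put $\bar v=\sum_h\pi(h)v_\theta(h)$. Then
$$\bar v\le\sum_h\pi(h)\max_b\{V_\theta(b,h)-V^*(b,h)\}\le\frac{A\bar v}{(1-\beta)^2}.$$
Given samples from $\pi$, the number $\bar v$ can be estimated within $2\eta$, with confidence $1-\rho$, by a number of runs independent of $L$ and $|\mathcal H|$.

*Proof.* Average (7) and use $\pi P=\pi$. To estimate $\bar v$, draw $k=\lceil\kappa^2(2\eta^2)^{-1}\ln(4/\rho)\rceil$ channel states. Estimate each of their at most $2Ak$ gains from $\lceil\kappa^2(2\eta^2)^{-1}\ln(8Ak/\rho)\rceil$ runs. Since $0\le v_\theta\le\kappa$, Hoeffding's inequality applies to both stages. ∎

## V. Systems with Several Queues

### A. $L^\natural$-convex MDPs

We describe $n$ queues by $n+1$ cumulative counts, as in [13]. Only differences between counts matter, and $L^\natural$-convexity becomes submodularity [9]. Let $\wedge$ and $\vee$ denote componentwise minimum and maximum, and let $\mathbf 1$ be the all-ones vector.

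**Assumption V.1.** The state is $(x,h)$ with $x\in X_h\subset\mathbb Z^{n+1}$ and $h\in\mathcal H$. The decision is an integer $s$.

1. The set $F_h$ of feasible pairs $z=(x,s)$ projects onto $X_h$. It is closed under $\wedge$, $\vee$ and addition of $\pm\mathbf 1$. Each difference $x_j-s$ varies over $F_h$ by at most $d$, where $d\ge1$.
2. The cost $c_h$ is submodular on $F_h$, and $c_h(z+\mathbf 1)=c_h(z)$.
3. The next state $x'\in X_{h'}$ has coordinates $x'_j=z_{\alpha(j)}+\xi_j$. The index map $\alpha$, the integer vector $\xi$ and $h'$ are drawn from a law that depends only on $h$.

A multi-hop line is an example. Here $x_j$ counts the packets that have crossed link $j$, and queue $j$ has length $x_{j-1}-x_j$. The environment activates a link $i$, and $s$ is the new value of $x_i$. Buffer and rate limits are bounds on differences. Convex power, holding and rejection costs are convex functions of differences, and hence submodular. Rejection is a decision in this formulation, so Section III is not a special case.

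Policies satisfy $\theta(x+\mathbf 1,h)=\theta(x,h)+1$. A policy is *monotonic* if it is nondecreasing in $x$. In these coordinates, monotonicity includes the bounded marginal effect. We define $Q_\theta(z,h)=c_h(z)+\beta\mathbb EV_\theta(x',h')$. Gains and $J$ are defined as before, with states counted modulo $\mathbf 1$, and (2) continues to hold.

**Definition V.2.** Fix $h$ and a monotonic policy $\theta$. A feasible increase of $\theta(x)$ by one is

- a *corner move* if $\theta(x')>\theta(x)$ for all states $x'\ge x$ with $x'\ne x$;
- a *kink move* if $x=p\wedge q$ for states $p,q$ with $\|p-q\|_\infty\le1$ and $\theta(p)=\theta(q)=\theta(x)+1$.

Decreases are classified by reversing the order. Moves of either kind are *surface moves*.

Corner moves are exactly the unit changes that preserve monotonicity. In the multi-hop line, kink moves occur only next to a change of rate.

For a function $g$, write
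$$\partial g(p,q)=g(p\wedge q)+g(p\vee q)-g(p)-g(q).$$
Submodularity means $\partial g\le0$. The *type* of the pair $(p,q)$ is $(\|[p-q]^+\|_\infty,\|[q-p]^+\|_\infty)$. The transition map commutes with $\wedge$ and $\vee$ and increases neither entry of the type. Hence, if $p',q'$ are the successors of $z,\tilde z\in F_h$ under the same random draw,
$$\partial Q_\theta(z,\tilde z)\le\beta\,\mathbb E\,\partial V_\theta(p',q').\tag{9}$$

The next lemma is the usual passage from local to global submodularity [9].

**Lemma V.3.** If $(p,q)$ has type $(k_1+k_2,l)$, then $\partial g(p,q)$ is the sum of the values of $\partial g$ on two pairs of types $(k_1,l)$ and $(k_2,l)$. The same holds for the second entry. Consequently, if $\partial g\le\mu$ on pairs of type $(1,1)$, then $\partial g\le kl\mu$ on pairs of type $(k,l)$.

*Proof.* Put $p_1=p\wedge(q+k_1\mathbf 1)$. Expanding both sides shows that
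$$\partial g(p,q)=\partial g(p_1,q)+\partial g(p,p_1\vee q),$$
and these pairs have the stated types. The rest follows by symmetry and induction, since $\partial g=0$ on comparable pairs. ∎

**Lemma V.4.** Fix $h$, and suppose that $\partial Q\le\lambda$ on pairs of type at most $(1,d)$. Let $(x,s)$, $(x,s')$ and $(\tilde x,s)$ be feasible, with $s'>s$ and $\tilde x\ge x$. Then $(\tilde x,s+1)$ is feasible, and
$$Q(x,s)-Q(x,s')\le(s'-s)\big[Q(\tilde x,s)-Q(\tilde x,s+1)+\lambda\big].$$
The statement with the order reversed also holds.

*Proof.* Let $0\le k<s'-s$. The point $(x,s+k+1)$ is feasible, being the meet of $(x,s)+(k+1)\mathbf 1$ and $(x,s')$. Thus $(x-k\mathbf 1,s+1)$ is feasible.

Its meet and join with $(\tilde x,s)$ are $(x-k\mathbf 1,s)$ and $(\tilde x,s+1)$, and the pair has type at most $(1,d)$. Since $Q$ is invariant under addition of $\mathbf 1$,
$$Q(x,s+k)-Q(x,s+k+1)\le Q(\tilde x,s)-Q(\tilde x,s+1)+\lambda.$$
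Sum over $k$. Negating all coordinates gives the reversed statement. ∎

### B. Optimality on the Switching Surface

**Theorem V.5.** Under Assumption V.1, let $\theta$ be monotonic, and suppose that every surface move has gain at most $v$, where $v\ge0$. Then
$$\|V_\theta-V^*\|_\infty\le\frac{2d^2v}{(1-\beta)^2}.$$
In particular, a monotonic policy is optimal if and only if no surface move lowers $J$.

*Proof.* Let $\mu\ge0$ be the maximum of $\partial V(p,q)$ over all $h$ and all pairs with $\|p-q\|_\infty\le1$. Fix such a pair. Monotonicity gives $|\theta(p)-\theta(q)|\le1$. Thus $z=(p,\theta(p))$ and $\tilde z=(q,\theta(q))$ are also at distance at most one.

Since $p\wedge q\le p,q\le p\wedge q+\mathbf 1$, the action $\theta(p)\wedge\theta(q)$ either equals $\theta(p\wedge q)$ or is obtained from it by a kink move. In both cases,
$$V(p\wedge q)\le Q(z\wedge\tilde z)+v.$$
Likewise, $V(p\vee q)\le Q(z\vee\tilde z)+v$. By (9),
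$$\partial V(p,q)\le2v+\partial Q(z,\tilde z)\le2v+\beta\mu.$$
Hence $\mu\le2v/(1-\beta)$. By Lemma V.3 and (9), Lemma V.4 applies with $\lambda=\beta d\mu$.

Now consider a state $x$ and a feasible action $s'>s=\theta(x)$. Choose a maximal element $\tilde x$ of the finite set $\{x'\ge x:\theta(x')=s\}$. Raising $\theta(\tilde x)$ is feasible by Lemma V.4, and is a corner move by maximality. Since $s'-s\le d$, the same lemma bounds the gain of $s'$ at $x$ by
$$d(v+\beta d\mu)\le\frac{2d^2v}{1-\beta}.$$
Actions below $\theta(x)$ are treated in the reversed order. Identity (2) completes the proof. ∎

**Corollary V.6.** If $n=1$, a monotonic policy is optimal whenever no unit change within the monotonic policies lowers $J$.

*Proof.* In an upward kink move in $\mathbb Z^2$, the points $p,q$ are $x+(1,0)$ and $x+(0,1)$. Every state strictly above $x$ dominates one of them, so the move is a corner move. Downward moves are symmetric. Apply Theorem V.5. ∎

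For more queues, kink moves may leave the monotonic class, and they cannot be omitted.

**Proposition V.7.** There is an MDP satisfying Assumption V.1 with $n=2$, and a suboptimal monotonic policy, such that every corner move strictly raises $J$.

The proof is in Appendix D.

### C. Search from an Arbitrary Policy

Global convergence is restored if the search may leave the monotonic class and may work in a band around the switching surface. Computing a control by moving its boundary is a familiar idea in singular control [14]. Here we obtain a band width that does not depend on the number or the sizes of the queues.

Suppose that each $h$ specifies a link $i$ for which the *rate* $s-x_i$ is confined to an interval of length $A$. For a policy $\theta$, the *band of width $R$* consists of the states $(x,h)$ for which at least one of the following holds:

- the rate of $\theta$ is not constant on $\{x'\in X_h:\|x'-x\|_\infty\le R\}$;
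- $x$ is the largest or the smallest element of the finite lattice $\{x'\in X_h:x'_i=x_i\}$.

**Theorem V.8.** Let $R\ge4A/(1-\beta)$ be an even integer. Any policy, monotonic or not, that has no positive gain in its band of width $R$ is optimal. Hence every sequence of strictly improving single-state changes in the current band, continued as long as possible, ends at an optimal policy.

*Proof.* Put $\omega(k)=\max\{k,R/2\}$. Let $\mu\ge0$ be the least number such that
$$\partial V(p,q)\le\mu\,\omega(k)\omega(l)\tag{10}$$
for all $h$ and all pairs of type $(k,l)$ with $k,l\le R$. Every integer above $R$ is a sum of integers in $[R/2,R]$, on which $\omega$ is the identity. Lemma V.3 therefore extends (10) to all types.

Take a pair with $k,l\le R$, and put $z=(p,\theta(p))$ and $\tilde z=(q,\theta(q))$. If the rate is the same at $p$, $q$, $p\wedge q$ and $p\vee q$, then $\partial V(p,q)=\partial Q(z,\tilde z)$. Otherwise $p\wedge q$ and $p\vee q$ both lie in the band, so $\partial V(p,q)\le\partial Q(z,\tilde z)$.

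The pair $(z,\tilde z)$ has type at most $(k+A,l+A)$, and $\omega(k+A)\le(1+2A/R)\omega(k)$. By (9),
$$\mu\le\beta(1+2A/R)^2\mu\le\beta e^{1-\beta}\mu.$$
Since $\beta e^{1-\beta}<1$, we have $\mu=0$. Thus $Q$ is submodular.

Fix $x$, and let $x^+$ be the largest state with $x_i^+=x_i$. The path $(x+k\mathbf 1)\wedge x^+$, $k=0,1,\dots$, increases by steps of norm at most one, keeps coordinate $i$ fixed, and ends in the band. Let $\tilde x$ be its first point in the band. The rate is constant along the path up to and including $\tilde x$, so $\theta(\tilde x)=\theta(x)$.

Lemma V.4 with $\lambda=0$ now shows that no increase of $\theta(x)$ has a positive gain. Decreases are symmetric, so $\theta$ is optimal by (2). The last assertion follows because each change lowers $J$ and there are finitely many policies. ∎

## VI. Conclusion

We proved that the threshold formulation of cross-layer adaptive modulation has no suboptimal local minimum under simultaneous perturbations. The bounded marginal effect reduces the test to single thresholds. It also leads to a globally convergent model-free search whose number of rounds is independent of the number of channel states. In $L^\natural$-convex MDPs of any dimension, the optimality of a monotonic policy is decided on its switching surface.

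We have not optimized the power of $1/(1-\beta)$ in the simulation bound. Theorem V.8 gives no polynomial bound on the number of steps, and we do not know whether its band can be narrowed to a width independent of $\beta$.

## Appendix A

We prove part 1 of Proposition III.7. Take one channel state, $L=A=4$, $\beta=0.9$, $c_{tr}(a)=\varepsilon(2^a-1)$ and $w=1/\varepsilon$. Let $f=4$ with probability $\varepsilon$, and $f=1$ otherwise. Leaving $y\le3$ packets then has expected overflow cost $y$.

The vector $\phi=(4,4,4,4)$ empties the buffer when it is full and is silent otherwise. Its only feasible neighbors are $(3,4,4,4)$ and $(4,4,4,5)$. As $\varepsilon\to0$, its function $W$ converges on $\{0,1,2,3\}$ to the solution of
$$W(y)=y+\beta W\big((y+1)\bmod4\big).$$
In particular, $W(3)=(3+\beta^2+2\beta^3)/(1-\beta^4)<16$. The gains of the two moves converge to
$$W(3)-W(2)=(1-\beta)W(3)-2<0,\qquad W(0)-W(1)=-(1-\beta)W(1)<0.$$
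Thus $\phi$ is a strict local minimizer for small $\varepsilon$, and its cost is bounded away from zero. Sending the whole queue in every epoch costs $O(\varepsilon)$. ∎

## Appendix B

We prove part 2. The mean of the DSPSA gradient of [1], in a given coordinate, is the average forward difference of $J$ over the parallel edges of the current unit cube. We keep the iterates in $[0,L+1]^{A|\mathcal H|}$ by projection and use only cubes inside that set. We assume unbiased simulations with bounded variance. The step sizes have an infinite sum and a finite sum of squares, as in [1].

Take $L=A=1$, so that there are no penalty terms. Let the channel be i.i.d. and uniform on two states with powers $1$ and $5$. Let a packet arrive with probability $1-\beta$, and put $w=1/(1-\beta)$.

For $\phi\in\{1,2\}^2$, let $\bar D$ be the channel average of $D(1,h)$. Equations (1) and (5) give $G(1)=1+\beta^2\bar D$ and $J=(2+4\beta)\bar D$. By (4):

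| $\phi$ | $(1,1)$ | $(1,2)$ | $(2,1)$ | $(2,2)$ |
|---|---|---|---|---|
| $\bar D$ | $3$ | $2/(2-\beta^2)$ | $6/(2-\beta^2)$ | $1/(1-\beta^2)$ |

A zero threshold only wastes power. For $\beta$ near one, the unique minimizer is therefore $(1,2)$. Moreover, $J(1,1)+J(2,2)>J(1,2)+J(2,1)$, so $J$ is not submodular.

With $\phi_1=0$, unit power is spent in every epoch with channel state 1. Hence $J(0,\phi_2)=2/(1-\beta)+O(1)$ for $\phi_2\in\{1,2\}$. As $\beta\to1$, the mean gradient multiplied by $1-\beta$ tends to $(-2,0)$ on $[0,1]\times[1,2]$ and to $(3/2,3/2)$ on $[1,2]^2$. Both vectors have a positive inner product with $(-1/2,1)$. Fix $\beta$ close enough to one that the two mean gradients also have this property.

Suppose that all iterates from some time on round to $(1,2)$. They then stay in these two cubes. The quantity $\phi_2-\phi_1/2$ has a negative drift proportional to the step size, and projection at $\phi_2=2$ can only lower it. The accumulated noise is a martingale bounded in $L^2$, so it converges almost surely. The quantity therefore tends to $-\infty$, which is impossible. ∎

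## Appendix C

We prove part 3 by reduction from minimum vertex cover. Hardness of memoryless control for general partially observed MDPs is due to Littman [15].

Given a graph with $n$ vertices and $m$ edges, take one channel state for each vertex and an extra state $g$. List both orientations of every edge, and the pairs $(u,g)$ and $(g,u)$ for every vertex $u$. There are $N=2(n+m)$ pairs. Choose $(h_0,h_1)$ uniformly among them and put $h_{t+1}=h_{t-1}$. This is a stationary Markov chain of order two.

Take $L=A=1$. The power is $B=8N$ at a vertex and $1$ at $g$. Put $1-\beta=1/(2BN)$. Let a packet arrive with probability $p=(1-\beta)^2/B$, and put $w=1/p$. Keeping a packet then costs $1$ per epoch.

Each epoch costs at most $B$, so ignoring the effect of arrivals on the queue changes any discounted cost by at most $Bp\sum_tt\beta^t\le1$. Let $J$ be the cost summed over the $N$ initial pairs and both initial queue states. Zero thresholds are dominated, so we exclude them.

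Let $S$ be the set of vertices at which the policy transmits. If $S$ misses an edge, then $J\ge2BN-1$.

Suppose that $S$ is a cover, and ignore arrivals. A packet that starts on an edge costs between $B$ and $B+1$. One that starts on $(u,g)$ with $u\in S$ costs $B$. Every other packet costs at most $2$ if the policy transmits at $g$. Restoring arrivals gives
$$B(2m+|S|)-N\le J\le B(2m+|S|)+4N,$$
where the upper bound assumes transmission at $g$. Since $B>5N$ and $BN+4N<2BN-1$, an optimal policy determines a minimum vertex cover. All the data have polynomial length. ∎

## Appendix D

We prove Proposition V.7. Let $b_j=x_j-x_0\in\{0,1,2,3\}$ for $j=1,2$, and take $\beta=0.9$. The decision $s\in\{x_2,x_2+1\}$, subject to $s\le x_0+3$, is whether to admit a packet to queue 2. Two environment states alternate.

- In state E, admission costs $1$, and $x'=(x_0,x_1,s)$.
- In state C, admission costs $-2$, and $x'=(x_0,s,x_0)$. Thus queue 1 is cleared and receives the contents of queue 2.

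Assumption V.1 holds. Consider the monotonic policy
$$\theta(x,\mathrm E)=(x_2+1)\wedge(x_2\vee x_1),\qquad
\theta(x,\mathrm C)=(x_2+1)\wedge\big(x_2\vee(x_1-1)\big).$$
It admits in E when $b_1>b_2$, and in C when $b_1>b_2+1$. Put $U=1/(1-\beta^2)$. Starting in E from $(b_1,b_2)=(k,0)$, its costs for $k=0,1,2,3$ are $0,\ U,\ U,\ U-2\beta$. It is suboptimal, because admitting exactly in state C has a negative cost from $(0,0)$.

Monotonicity requires that admission at $(b_1,b_2)$ imply admission at $(b_1+1,b_2)$ and $(b_1-1,b_2-1)$, whenever these are states. This leaves four corner moves.

| Environment | $(b_1,b_2)$ | New action | Gain |
|---|---|---|---|
| E | $(0,0)$ | admit | $-1-\beta^2U$ |
| E | $(3,2)$ | refuse | $1-2\beta^3$ |
| C | $(1,0)$ | admit | $2-\beta U$ |
| C | $(3,1)$ | refuse | $-2$ |

All four gains are negative at $\beta=0.9$. ∎
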